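\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{times}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\PO}{PO}
\newcommand{\SPLIT}{\mathrm{SPLIT}}
\newcommand{\Rdet}{R_{\mathrm{det}}}
\newcommand{\Rrand}{R_{\mathrm{rand}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Tight Bounds for Balancing Work and Size\\ in a Push-Out Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online throughput maximization for one processor with a push-out buffer of $B$ bytes. A packet has size at most $L$, needs at most $k$ processing cycles, and is worth its size. Kogan, L\'opez-Ortiz, Nikolenko, Scalosub and Segal proved that their shortest-remaining-processing-time policy is $2L$-competitive for large buffers, and asked for an upper bound for the policy that orders packets by residual work per byte. We show that the first policy is $L$-competitive for $L\ge2$ and $B\ge 2L+2$, which is tight, and that the second is $\frac{B+L+L\ln k}{B-2L+1}$-competitive for $B>2L$.

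We then consider arbitrary online policies that know $B$, $L$ and $k$. Let $k,L\ge 2$, $B\ge 2L$, $x=(L\log_2 k)/B$ and $z=\min\{x,L\}$. The best deterministic competitive ratio is $1+\Theta(\min\{x,\sqrt x,L\})$. The best randomized ratio against an oblivious adversary is $1+\Theta(\log(1+z))$, and it is $\ln z+O(\ln\ln z)$ for large $z$.
\end{abstract}

\section{Introduction}

A network processor spends two resources on every packet: memory to hold it and cycles to process it. The two demands can be unrelated. A short packet may need to be decrypted and inspected, while a long one may only need to be forwarded. Under congestion, the queue in front of the processor must choose which packets to keep and which to serve, without knowing what will arrive next.

Kogan et al.~\cite{KLNSS} modeled this choice as an online problem whose objective is the number of transmitted bytes. They analyzed a push-out policy, $\PO$, under three priorities: least residual work (SRPT), largest size (LP), and least residual work per byte (MEP, for Most Effective Packet). Their guarantee for SRPT is linear in the maximal packet size $L$, and their guarantee for LP is linear in the maximal work $k$. MEP had the highest throughput in their simulations, but they left its worst-case performance open.

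Several questions follow. Is a linear loss necessary? How much memory does an online policy need to be nearly optimal? When memory is scarce, can anything be gained by combining priorities, or by randomization? We answer these questions for buffers that hold at least two packets of maximal size. The answers depend on how the number $B/L$ of such packets compares with the number $\log_2k$ of scales of processing time.

\section{Our Contributions}

Throughout the paper,
\[
x=\frac{L\log_2 k}{B},\qquad z=\min\{x,L\}.
\]
Let $\Rdet$ and $\Rrand$ be the infima of the competitive ratios of deterministic and randomized online policies for given $B$, $L$ and $k$. Randomized policies face an oblivious adversary.

\begin{theorem}\label{t:main}
Let $k,L\ge2$ and $B\ge 2L$. With absolute implied constants:
\begin{enumerate}
\item[(a)] $\Rdet=1+\Theta(\min\{x,\sqrt x,L\})$. Moreover, $\Rdet\le L$, and $\Rdet\to L$ as $k\to\infty$ with $B$ and $L$ fixed.
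\item[(b)] $\Rrand=1+\Theta(\log(1+z))$. Moreover, $|\Rrand-\ln z|\le 2\ln\ln z+O(1)$ for $z\ge16$.
\end{enumerate}
\end{theorem}

In particular, for small $\varepsilon$ a buffer of $\Theta(\varepsilon^{-1}L\log k)$ bytes is necessary and sufficient for ratio $1+\varepsilon$, with or without randomization.

Two of the upper bounds behind Theorem~\ref{t:main} also apply to the unmodified policies of~\cite{KLNSS}. For SRPT, that paper proves the ratio $4L-2$ for $B>2L$ and $2L$ for $B>4L^2-2L$. We prove the ratio $L$ for $L\ge2$ and $B\ge2L+2$, which matches their lower bound. For MEP we prove the ratio $(B+L+L\ln k)/(B-2L+1)$ for $B>2L$, which answers their open question. For $L=1500$, $k=1000$ and $B=10^6$ this is below $1.02$, whereas the earlier guarantees exceed $1000$.

The other two upper bounds use new policies, which need to know $k$. The lower bounds in Theorem~\ref{t:main} hold for all online policies. Table~\ref{tbl} lists the results.

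\begin{table}[t]\centering\footnotesize
\begin{tabular}{|l|c|c|c|}\hline
Policy & Lower bound & Upper bound in~\cite{KLNSS} & New upper bound\\\hline
PO, SRPT & $L$~\cite{KLNSS} & $2L$ & $L$\\
PO, MEP & $1+(L\ln k-k-L)/B$~\cite{KLNSS} & none & $\frac{B+L+L\ln k}{B-2L+1}$\\
Best deterministic & $1+\Omega(\min\{x,\sqrt x,L\})$ & $\min\{2L,k+3\}$ & $1+O(\min\{x,\sqrt x,L\})$\\
Best randomized & $1+\Omega(\log(1+z))$ & $\min\{2L,k+3\}$ & $1+O(\log(1+z))$\\\hline
\end{tabular}
\caption{Competitive ratios for $k,L\ge2$ and $B\ge2L+2$. The bounds $2L$ and $k+3$ require larger buffers.}\label{tbl}
\end{table}

\section{Related Work}

Goldwasser~\cite{G} surveys competitive buffer management. Keslassy et al.~\cite{KKSS} introduced heterogeneous processing requirements for unit-size packets and showed that push-out SRPT is optimal for them. The model with variable sizes is due to Kogan et al.~\cite{KLNSS}; see also their journal article~\cite{KLNSSj}. We know of no later improvement of the bounds quoted in Table~\ref{tbl}.

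Subsequent work combined processing requirements with packet values. Chuprikov et al.~\cite{CNDK} proved linear lower bounds for natural priorities when unit-size packets have arbitrary values. Our setting differs in that value equals occupied space, so a full buffer always holds a large value. Azar and Gilon~\cite{AG} studied values and processing times in a FIFO buffer and gave a nearly logarithmic lower bound for randomized policies. Cohen and Scalosub~\cite{CS} gave randomized policies for packets whose characteristics are initially unknown.

We use several known ideas. Comparing sorted residual processing times is a classical way to analyze SRPT~\cite{Sch,Smi}, and related comparisons for buffers appear in~\cite{KKSS,KLNSS}. We add weights and an integrality argument. Our lower bounds end with a buffer-filling burst, as does the MEP lower bound of~\cite{KLNSS}, and they use geometrically decreasing time scales, which are familiar from preemptive scheduling~\cite{CI,AG}. Our randomized policy follows the classify-and-randomly-select method~\cite{ABFR}. The harmonic distributions in Section~\ref{sec:rand} are of the kind used in online search~\cite{EFKT}.

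\section{Model Description and Algorithmic Framework}

We use the model of~\cite{KLNSS}. There is one processor and a buffer of $B$ bytes. A packet $p$ has a size $\ell(p)\in\{1,\dots,L\}$ and a required work $r(p)\in\{1,\dots,k\}$, both revealed on arrival. Each time slot has three phases. First, fully processed packets leave. Second, new packets arrive one at a time, and the policy may reject them or push out stored packets. Third, one stored packet may receive one cycle. Processing can be suspended and resumed. A packet occupies its full size until it leaves, and a dropped packet earns nothing.

A packet is \emph{completed} in the slot in which it receives its last cycle. Inputs are finite, and the \emph{throughput} is the total size of the completed packets. A policy is \emph{$\alpha$-competitive} if on every input the optimal offline throughput $\OPT$ is at most $\alpha$ times the policy's expected throughput.

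For a function $f$ and a set $P$ of packets, write $f(P)=\sum_{p\in P}f(p)$. Let $r_t(p)$ be the current residual work of $p$ in the online policy. The \emph{cost} of $p$ is $r_t(p)/\ell(p)$, and it never increases. The \emph{density} of $p$ is the fixed number $d(p)=\ell(p)/r(p)$.

A set $F$ of packets is \emph{feasible} if some offline schedule with a $B$-byte buffer admits exactly the packets of $F$ and completes all of them. We fix such a schedule for $F$ and denote its residuals by $r^*_t(p)$. The schedule may idle, so subsets of feasible sets are feasible. We have $\OPT=\max_F\ell(F)$.

A \emph{$\PO$ queue} keeps its packets sorted by priority and processes the first one, its \emph{head}. SRPT sorts by nondecreasing residual work, and MEP by nondecreasing cost. Our upper bounds allow arbitrary tie-breaking. An arriving packet is inserted, and then zero or more packets are dropped one by one from the end of the queue. A rejection thus counts as an insertion followed by a drop. The queue has \emph{level} $b$ if at least $b$ bytes remain after every drop.

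\begin{algorithm}[h]
\begin{algorithmic}[1]
\State insert $p$ according to its priority
\While{the packets in the queue have total size greater than $C$}
\State drop the last packet
\EndWhile
\end{algorithmic}
\caption{Arrival of $p$ at a $\PO$ queue of capacity $C$}\label{alg:po}
\end{algorithm}

Algorithm~\ref{alg:po} has level $C-s$ when all sizes are at most $s$. For $C=B$ it has level $B-L+1$, and we call this the \emph{full} rule. The rule of~\cite{KLNSS} drops the last packet while it starts above position $B-2L+1$. It has level $B-2L+1$, and we call it the \emph{conservative} rule.

\section{A Useful Property of Multisets of Residuals}\label{sec:multi}

All our uses of SRPT rest on one lemma. For the sake of Section~\ref{sec:det}, we let an SRPT queue share the processor with finitely many \emph{auxiliary jobs}. Such a job may be created at any time, uses no buffer space, and is never dropped. Its residual never increases, lies in $[1,\infty]$ until the job is completed, and is $0$ afterwards. We require the SRPT rule to extend to these jobs. That is, in every processing phase in which some stored packet or uncompleted job has a finite residual, one with the least residual has it reduced by at least $1$.

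\begin{lemma}\label{l:dom}
Consider such a queue and a feasible subset $F$ of the packets offered to it. Let $n$ be a positive integer. Give every offered packet a real weight $w(p)\ge1$, and every $p\in F$ a real weight $y(p)\in[0,1]$. Suppose that
\begin{enumerate}
\item[(i)] after every drop, the packets in the queue have total $w$-weight at least $n$;
\item[(ii)] the packets stored by the schedule of $F$ always have total $y$-weight at most $n$.
\end{enumerate}
If the queue completes the set $T$ of packets and $a$ auxiliary jobs, then $y(F)\le w(T)+a$.
\end{lemma}

\begin{proof}
We first reduce to integer weights. The weights affect neither schedule, so we may minimize $w(T)$ subject to $w\ge1$ and (i), and maximize $y(F)$ subject to $0\le y\le1$ and (ii). Order the constraints (i) by drop and the constraints (ii) by slot. Each packet is stored during one interval of time, so in both matrices the ones in each column are consecutive. Such matrices are totally unimodular, and the right-hand sides are integers, so both linear programs have integral optimal solutions~\cite[Chapter~19]{Schr}. After deleting from $F$ the packets with $y(p)=0$, we may assume that $w$ is integral and $y\equiv1$.

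Let the multiset $M$ contain $w(p)$ copies of $r_t(p)$ for every packet that is stored in the queue or has been completed by it, and the residual of every auxiliary job created so far. Let $M^*$ contain $r_t^*(p)$ for every $p\in F$ that has arrived. Pad both multisets with infinitely many copies of $\infty$. Let $\sigma_j$ denote the sum of the $j$ smallest elements. We show by induction over events that
\begin{equation}\label{e:dom}
\sigma_j(M)\le\sigma_j(M^*)\qquad\text{for all }j\ge0.
\end{equation}
Let $Z$ and $Z^*$ be the numbers of zeros in $M$ and $M^*$. Taking $j=Z^*$ in \eqref{e:dom} gives $Z^*\le Z$. At the end of both schedules this is the claim of the lemma.

Initially \eqref{e:dom} holds. Creating an auxiliary job or lowering its residual preserves it. Three kinds of events remain.

\emph{Insertion of a packet with work $r$.} The new $\sigma_j(M)$ is at most $\min\{\sigma_j(M),\sigma_{j-1}(M)+r\}$. The value $\sigma_j(M^*)$ either stays the same or becomes $\min\{\sigma_j(M^*),\sigma_{j-1}(M^*)+r\}$.

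\emph{Drop.} By (i), at least $n$ positive elements remain that are no larger than the deleted ones. Hence $\sigma_j(M)$ is unchanged for $j\le Z+n$. By (ii), $M^*$ has at most $Z^*+n\le Z+n$ finite elements, so $\sigma_j(M^*)=\infty$ for larger $j$.

\emph{Processing.} If $\sigma_j(M)$ is $0$ or $\infty$, the inequality persists. Otherwise the $j$ smallest elements of $M$ can be chosen to include one that is being reduced. Then $\sigma_j(M)$ falls by at least $1$, while $\sigma_j(M^*)$ falls by at most $1$.
\end{proof}

\section{Buffer Management with SRPT-based Priorities}

The conservative rule with SRPT has ratio at least $L$ for $B>2L$~\cite[Theorem~4]{KLNSS}. We prove the matching upper bound.

\begin{theorem}\label{t:srpt}
A $\PO$ queue with SRPT priorities and integer level $b\ge1$ is $\max\{L,B/b\}$-competitive. In particular, the full rule is $L$-competitive for all $B\ge L$, and the conservative rule is $L$-competitive for $L\ge2$ and $B\ge2L+2$.
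\end{theorem}

\begin{proof}
Let $\rho=\max\{L,B/b\}$. Apply Lemma~\ref{l:dom} without auxiliary jobs, with $n=b$, $w(p)=\ell(p)$ and $y(p)=\ell(p)/\rho$. Condition (i) is the definition of the level, and (ii) holds because $B/\rho\le b$. Thus $\ell(F)\le\rho\,\ell(T)$. The two special cases follow from
\begin{align*}
L(B-L+1)-B&=(L-1)(B-L),\\
L(B-2L+1)-B&=(L-1)(B-2L-1)-1.\qedhere
\end{align*}
\end{proof}

\section{Buffer Management with MEP-based Priorities}

The conservative rule with MEP has ratio at least $1+(L\ln k-k-L)/B$~\cite{KLNSS}. The next theorem shows that its ratio is $1+(1+o(1))(L\ln k)/B$ when $L\ge k$ and both $k$ and $B/L$ tend to infinity.

\begin{theorem}\label{t:mep}
A $\PO$ queue with MEP priorities and level $b\in(0,B]$ is $\frac{B+L+L\ln k}{b}$-competitive. In particular, for $k\ge2$ and $B\ge2L$ the full rule is $(1+6x)$-competitive.
\end{theorem}

We prove a more general statement, in which the queue is sometimes denied the processor.

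\begin{lemma}\label{l:mep}
Consider a $\PO$ queue with MEP priorities and level $b\in(0,B]$ that is offered only packets of size at most $s$, where $s\ge1$. Suppose it has the processor in all slots outside a finite set $\mathcal I$, and let $G$ be its throughput. Let $F$ be a feasible subset of the offered packets. Let $d_t$ be the density of the packet that the schedule of $F$ processes in slot $t$, or $0$ if there is none. Then
\[
\ell(F)\le\rho\,G+\sum_{t\in\mathcal I}d_t,\qquad\text{where }\rho=\frac{B+s(1+\ln k)}{b}.
\]
\end{lemma}

\begin{proof}
During the proof, $G$ denotes the bytes transmitted so far, and $I$ denotes the sum of $d_t$ over the slots of $\mathcal I$ so far. For $\theta>0$ we value the two states as if a cycle had a price of $1/\theta$ bytes:
\begin{align*}
\Psi(\theta)&=G+\sum_{p\text{ in the queue}}\bigl(\ell(p)-r_t(p)/\theta\bigr)^+,\\
\Psi^*(\theta)&=\sum_{p\in F\text{ arrived}}\bigl(\ell(p)-r^*_t(p)\min\{d(p),1/\theta\}\bigr),
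\end{align*}
where $v^+=\max\{v,0\}$. Each term of $\Psi^*$ is nondecreasing in $\theta$, lies in $[0,\ell(p)]$, and tends to $\ell(p)$ as $\theta\to\infty$. In slot $t$, processing raises $\Psi^*(\theta)$ by $\min\{d_t,1/\theta\}$. Define a slack function
\[
S(\theta)=\int_{\max\{\theta,1/s\}}^{\infty}\min\Bigl\{s,\frac ku\Bigr\}\frac{du}{u}
=\begin{cases}
s(1+\ln k), & \theta\le1/s,\\
s\bigl(1+\ln\frac{k}{s\theta}\bigr), & 1/s\le\theta\le k/s,\\
k/\theta, & \theta\ge k/s.
\end{cases}
\]
The function $S$ is nonincreasing and tends to $0$, while $\theta S(\theta)$ is nondecreasing. We claim that after every event
\begin{equation}\label{e:inv}
\Psi^*(\theta)\le\rho\,\Psi(\theta)+S(\theta)+I\qquad\text{for all }\theta>0.
\end{equation}
Once both schedules have finished, letting $\theta\to\infty$ proves the lemma. Initially \eqref{e:inv} holds, and transmissions change neither side.

\emph{Insertion of $p$.} The value $\Psi(\theta)$ grows by $(\ell(p)-r(p)/\theta)^+$. The value $\Psi^*(\theta)$ grows by the same amount if $p\in F$, and by $0$ otherwise. Since $\rho\ge1$, the invariant persists.

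\emph{Drop of a packet of cost $\kappa$.} Nothing changes for $\theta\le\kappa$. For $\theta>\kappa$ we multiply \eqref{e:inv} by $\theta$ and compare the slopes of the two sides, which are continuous and piecewise differentiable.

All packets in the queue have residual at least $1$, so $\Psi(1/s)=G$. Let $G^*$ be the number of bytes completed by the schedule of $F$. The invariant at $\theta=1/s$ gives
\[
G^*\le\Psi^*(1/s)\le\rho G+s(1+\ln k)+I .
\]
Each term of $\theta\Psi^*(\theta)$ has slope at most $\ell(p)$. Hence the left side has slope at most
\[
G^*+B\le\rho(G+b)+I.
\]
After the drop, the queue holds at least $b$ bytes in packets of cost at most $\kappa$. So for $\theta>\kappa$ the slope of $\theta\Psi(\theta)$ is at least $G+b$, and the right side has slope at least $\rho(G+b)+I$. The inequality at $\kappa$ therefore extends to all $\theta>\kappa$.

\emph{Processing in a slot $t\in\mathcal I$.} The left side grows by at most $d_t$, and $I$ grows by $d_t$.

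\emph{Processing in another slot, with an empty queue.} Here $\Psi\equiv G$. Letting $\theta\to\infty$ in \eqref{e:inv} shows that the arrived packets of $F$ have total size at most $\rho G+I$. This also bounds $\Psi^*$ after the step.

\emph{Processing of the head.} Let the head have size $\ell$, residual $r$ and cost $\kappa=r/\ell$ before the step. For $\theta\ge\kappa$, the value $\Psi(\theta)$ grows by $1/\theta$, and $\Psi^*(\theta)$ grows by no more.

Now let $\theta<\kappa$. Before the step $\Psi(\kappa)=G$, since the head has the least cost. Hence after the step
\[
\Psi^*(\theta)\le\Psi^*(\kappa)\le\rho G+S(\kappa)+I+\frac{\ell}{r},
\qquad
\Psi(\theta)\ge G+\Bigl(\ell-\frac{r-1}{\theta}\Bigr)^+ .
\]
It suffices to prove that
\begin{equation}\label{e:slack}
\Bigl(\ell-\frac{r-1}{\theta}\Bigr)^+ +S(\theta)-S(\kappa)\ge\frac{\ell}{r}.
\end{equation}
This is clear for $r=1$. For $r\ge2$, since $S$ is nonincreasing, we only need to consider $\theta=v/\ell$ with $r-1\le v<r$. For $u\in[\theta,\kappa]$ we have $u\ge1/s$ and $\min\{s,k/u\}\ge\ell$. Thus
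\[
S(\theta)-S(\kappa)\ge(\kappa-\theta)\frac{\ell}{\kappa}=\frac{\ell(r-v)}{r}.
\]
The first term of \eqref{e:slack} equals $\ell(v-r+1)/v\ge\ell(v-r+1)/r$. Adding the two estimates proves \eqref{e:slack}.
\end{proof}

Theorem~\ref{t:mep} follows by taking $s=L$ and $\mathcal I=\emptyset$. For the full rule with $k\ge2$ and $B\ge2L$, the ratio exceeds $1$ by
\[
\frac{L\ln k+2L-1}{B-L+1}\le\frac{2L(\ln k+2)}{B}\le6x .
\]

\section{Buffer Management with Arbitrary Deterministic Policies}\label{sec:det}

\subsection{Lower bound}\label{sec:detlow}

Both of our lower bounds use inputs of the following form. There are $m$ consecutive \emph{stages}, and each begins with the arrival of a batch of packets. For an integer $q\ge2$, stage $i$ has time unit $T_i=q^{m-i}$ and lasts at most $(q-1)T_i$ slots. Consequently,
\begin{equation}\label{e:tail}
\text{all stages after stage $i$ together last at most $T_i-1$ slots.}
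\end{equation}
In the slot after the last stage, a \emph{final burst} of $B$ packets of size $1$ and work $1$ arrives. Any policy completes at most $B$ bytes from that slot on. The offline schedule admits in each stage one packet whose work equals the length of the stage, and then admits the whole burst.

\begin{theorem}\label{t:detlow}
Let $k\ge3$, $B\ge L$ and $m=\lfloor\log_4(4k/3)\rfloor$. For every $s\in\{1,\dots,L\}$,
\[
\Rdet\ge\min\Bigl\{1+\frac{ms}{B},\ \frac{B+mL}{B+ms}\Bigr\}.
\]
In particular, if $B\ge2L$ and $x\ge4$, then $\Rdet\ge\frac14\min\{\sqrt x,L\}$.
\end{theorem}

\begin{proof}
Take $q=4$. Stage $i$ begins with a packet $p_i$ of size $s$ and work $2T_i$, and a packet $p_i'$ of size $L$ and work $3T_i\le k$. We observe the policy for $2T_i$ slots.

If $p_i$ receives at most $T_i$ cycles, the stage ends at once. Both packets lack at least $T_i$ cycles, so by \eqref{e:tail} neither is completed before the burst. The offline schedule completes $p_i$.

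Otherwise the stage lasts $3T_i$ slots. At its end $p_i'$ lacks more than $T_i$ cycles, so the policy completes at most $s$ bytes of this batch before the burst. The offline schedule completes $p_i'$.

If the second case occurs $a$ times, the ratio is at least $\frac{B+(m-a)s+aL}{B+as}$. This expression is monotone in $a$, so its minimum is at $a=0$ or $a=m$.

For the last claim take $s=\lceil L/\sqrt x\rceil$. Since $k<3\cdot4^m\le2^{4m}$, we have $mL/B\ge x/4$. Hence $ms/B\ge\sqrt x/4$, and
\[
\frac{B+mL}{B+ms}\ge\frac12\min\Bigl\{\frac{mL}{B},\frac Ls\Bigr\}
\ge\frac12\min\Bigl\{\frac x4,\frac{\sqrt x}{2},\frac L2\Bigr\}=\frac14\min\{\sqrt x,L\}.\qedhere
\]
\end{proof}

\subsection{Upper bound}

When $L\ge k$ and $x$ is large, the lower bounds of~\cite{KLNSS} show that neither SRPT nor MEP has ratio $O(\sqrt x)$. We reach this ratio by running MEP on small packets and SRPT on large ones. Small packets may delay a large packet only when they can deliver $s$ bytes at least as quickly as the large packet can be completed.

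Let $B\ge2L$, and fix an integer $s$ with $1\le s\le L/16$, so that $s\le B/32$. A packet is \emph{small} if its size is at most $s$, and \emph{large} otherwise. The policy $\SPLIT_s$ keeps two queues, both managed by Algorithm~\ref{alg:po}.
\begin{itemize}
\item $Q_1$ receives the small packets and has MEP priorities and capacity $B/4$. It has level $B/5$, because $B/4-s>B/5$.
\item $Q_2$ receives the large packets and has SRPT priorities and capacity $3B/4$. It has level $B/4$, because $3B/4-L\ge B/4$.
\end{itemize}
Time is divided into \emph{rounds}. A round ends as soon as $Q_1$ has completed at least $s$ bytes in it, and then the next round begins. Let $g<s$ be the number of bytes completed by $Q_1$ in the current round. Assign to each byte in $Q_1$ the cost of its packet. Let $c$ be the total cost of the $2s-g$ cheapest bytes, with $c=\infty$ if $Q_1$ holds fewer bytes. Let $h$ be the least residual in $Q_2$, with $h=\infty$ if $Q_2$ is empty.

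\begin{algorithm}[h]
\begin{algorithmic}[1]
\If{$h<c$}
\State process the head of $Q_2$
\Else
\State process the head of $Q_1$, if there is one
\EndIf
\end{algorithmic}
\caption{$\SPLIT_s$: Scheduling Policy}
\end{algorithm}

The processor idles only if both queues are empty.

\begin{theorem}\label{t:split}
For $B\ge2L$ and integer $1\le s\le L/16$, the policy $\SPLIT_s$ has competitive ratio at most
\[
\frac Ls+\frac{53\,s\log_2k}{B}+20 .
\]
If $256\le x\le L^2$, the choice $s=\lfloor L/\sqrt x\rfloor$ gives ratio at most $55\sqrt x+20$.
\end{theorem}

Let $F_1$ and $F_2$ be the small and large packets of an optimal feasible set. Let $G_1$ and $G_2$ be the throughputs of $Q_1$ and $Q_2$. We treat the large packets first.

\begin{lemma}\label{l:large}
$\ell(F_2)\le\frac Ls(G_1+G_2)$.
\end{lemma}

\begin{proof}
View each round as an auxiliary job for $Q_2$ that has residual $c$ and is completed when the round ends. We check the requirements of Section~\ref{sec:multi}.

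An insertion cannot increase $c$. A drop from $Q_1$ removes the most expensive bytes and leaves at least $B/5\ge2s$ bytes, so it does not change $c$. Suppose $c<\infty$. The head $p$ of $Q_1$ has $\ell(p)\le s<2s-g$, so all its bytes can be counted among the cheapest, and together they contribute $r_t(p)$ to $c$. Hence $c\ge1$, and serving $Q_1$ lowers $c$ by $1$. If this completes $p$ and the round continues, then $\ell(p)$ bytes of cost $0$ leave and $g$ grows by $\ell(p)$, which causes no further change in $c$. If the round ends, its residual becomes $0$. Finally, the policy serves whichever of $h$ and $c$ is smaller, as required.

Apply Lemma~\ref{l:dom} with $w(p)=\ell(p)/s$, $y(p)=\ell(p)/L$ and $n=\lceil B/L\rceil$. Condition (ii) is immediate. Condition (i) holds because a drop from $Q_2$ leaves weight at least $B/(4s)\ge4B/L\ge n$. At most $G_1/s$ rounds are completed, so $\ell(F_2)/L\le G_2/s+G_1/s$.
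\end{proof}

For the small packets we use Lemma~\ref{l:mep}. Call a slot \emph{interrupted} if $Q_2$ is served in it. Let $\mathcal I$ be the set of these slots, and define $d_t$ from the schedule of $F_1$. Put $K=\lceil\log_2k\rceil+1$.

\begin{lemma}\label{l:small}
$\sum_{t\in\mathcal I}d_t\le(11+48sK/B)\,G_1+4G_2$.
\end{lemma}

\begin{proof}
A packet $p\in F_1$ contributes at most $r(p)d(p)=\ell(p)$ to the sum. So the packets that $Q_1$ completes contribute at most $G_1$. It remains to consider the packets that $Q_1$ drops.

Divide time into \emph{epochs}. An epoch ends with the first slot by the end of which $Q_1$ has completed at least $B/8$ bytes in that epoch. There are at most $8G_1/B$ finished epochs. The last drop from $Q_1$ leaves at least $B/5$ bytes, all of which are later completed. Hence every drop from $Q_1$ lies in a finished epoch.

Fix a finished epoch $E$. The small packets that arrive before $E$ and are dropped in $E$ were all in $Q_1$ when $E$ began, so they contribute at most $B/4$. Let $D$ be the set of small packets that both arrive and are dropped in $E$. Those that the schedule of $F_1$ processes after $E$ are all in its buffer when $E$ ends. So $D$ contributes at most $B$ after $E$. We now bound the contribution of $D$ during $E$.

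For $0\le j<K$ and $t\in E$, let $D_j(t)$ consist of the packets of $D$ that arrive in or before slot $t$ and have density greater than $s/2^j$. Note that $D_0(t)=\emptyset$. Let $j(t)$ be the largest $j<K$ with $\ell(D_j(t))<2s$. The function $j(t)$ is nonincreasing, so each set $E_j=\{t\in E:j(t)=j\}$ is an interval. We claim that
\begin{equation}\label{e:h}
h\le2^{j+2}\quad\text{at the start of the processing phase of every interrupted slot }t\in E_j .
\end{equation}
If $j=K-1$, then $h\le k\le2^j$. Otherwise $\ell(D_{j+1}(t))\ge2s$, and the packets of $D_{j+1}(t)$ always have cost at most $\theta=2^{j+1}/s$. If none of them has been dropped yet, then $Q_1$ holds at least $2s$ bytes of cost at most $\theta$. If one has been dropped, consider the most recent drop from $Q_1$ of a packet of cost at most $\theta$. This drop occurred in $E$ and left at least $B/5$ bytes of cost at most $\theta$. None of these bytes has been dropped since, and fewer than $B/8$ of them have been completed. So at least $3B/40\ge2s$ remain. In both cases $h<c\le2s\theta=2^{j+2}$, which proves \eqref{e:h}.

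The value $h$ falls by $1$ in every interrupted slot, and it can rise only when a large packet is completed. Let $N_j$ be the number of large packets completed in $E_j$. By \eqref{e:h}, any $2^{j+2}$ successive interrupted slots of $E_j$ include such a completion. Hence $E_j$ has at most $2^{j+2}(N_j+1)$ interrupted slots. In these slots, packets of density at most $s/2^j$ contribute at most $4s(N_j+1)$. Every other packet of $D$ that the schedule of $F_1$ processes in $E_j$ belongs to $D_j(t)$, where $t$ is the last slot of $E_j$. These packets contribute less than $2s$.

Summing over $j$, the packets dropped in $E$ contribute at most $5B/4+6sK+4s\sum_jN_j$. At most $G_2/s$ large packets are completed in the whole run. Therefore
\[
\sum_{t\in\mathcal I}d_t\le G_1+\frac{8G_1}{B}\Bigl(\frac{5B}{4}+6sK\Bigr)+4G_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:split}]
Apply Lemma~\ref{l:mep} to $Q_1$ with $b=B/5$. Since $1+\ln k\le K$, we have $\rho\le5+5sK/B$. Together with Lemma~\ref{l:small} this gives
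\[
\ell(F_1)\le(16+53sK/B)(G_1+G_2).
\]
Add Lemma~\ref{l:large}, and use $K\le\log_2k+2$ and $106s/B<4$. For the second claim, $s=\lfloor L/\sqrt x\rfloor$ satisfies $1\le s\le L/16$, $L/s\le2\sqrt x$ and $(s\log_2k)/B\le\sqrt x$.
\end{proof}

\section{Buffer Management with Randomized Policies}\label{sec:rand}

In this section $k,L\ge2$ and $B\ge2L$. Let $H_J=\sum_{j=1}^J1/j$.

\subsection{Lower bound}

\begin{theorem}\label{t:randlow}
Let $J\ge2$ and $s\ge1$ be integers with $Js\le L$, and let $m=\lfloor\log_{3J}k\rfloor$. Then
\[
\Rrand\ge\frac{B+msH_J}{B+ms}.
\]
For $J=2$ the bound also holds with $m=1$.
\end{theorem}

\begin{proof}
We use a random input of the form described in Section~\ref{sec:detlow}, with $q=3J$. Stage $i$ begins with $J$ packets. The $j$-th has size $js$ and work $(2J+j-1)T_i\le k$. The stage lasts $(2J+Y_i-1)T_i$ slots, where the $Y_i\in\{1,\dots,J\}$ are independent and $\Pr[Y_i\ge j]=1/j$. The offline schedule completes packet number $Y_i$ in stage $i$. Since $\mathbb E[Y_i]=H_J$, its expected throughput is $B+msH_J$.

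Fix an online policy and its random choices. By \eqref{e:tail}, fewer than $(2J+Y_i)T_i\le3JT_i$ slots pass between the start of stage $i$ and the final burst. So the $j$-th packet of this stage can be completed before the burst only if $Y_i\ge j$ and the packet receives more than half of the first $2JT_i$ cycles of the stage. At most one packet meets the second condition. Its index does not depend on $Y_i$, because the arrivals up to the end of these slots do not. Hence the expected gain from this batch before the burst is at most $js\cdot(1/j)=s$. The expected throughput of the policy is at most $B+ms$. Averaging over its random choices proves the bound.

For the last claim, use a single stage that lasts one or two slots with equal probability. It begins with a packet of size $s$ and work $1$ and a packet of size $2s$ and work $2$. The offline schedule gains $3s/2=sH_2$ in expectation during the stage. A policy that serves the first packet in the first slot gains $s$ during the stage. Any other policy gains nothing if the stage has one slot, and at most $2s$ if it has two.
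\end{proof}

\begin{corollary}\label{c:randlow}
$\Rrand\ge1+\min\{x,1\}/38$. If $z\ge16$, then also $\Rrand\ge\ln z-2\ln\ln z-6$.
\end{corollary}

\begin{proof}
Write $u=ms/B$. First take $J=2$, $s=\lfloor L/2\rfloor\ge L/3$ and $m=\max\{1,\lfloor\log_6k\rfloor\}$. Since $k<6^{m+1}<2^{6m}$, we have $u\ge x/18$. Thus
\[
\Rrand\ge1+\frac{u}{2(1+u)}\ge1+\frac{x}{36+2x}\ge1+\frac{\min\{x,1\}}{38}.
\]
For $z\ge16$ take $J=\lfloor z/\ln^2z\rfloor\ge2$ and $s=\lfloor L/J\rfloor\ge L/(2J)$. We have $\log_2k\ge2x\ge2z$, so $3J\le z\le k$. Hence $m\ge(\log_2k)/(2\log_2z)$ and $u\ge x/(4J\log_2z)\ge(\ln z)/6$. Also,
\[
\ln z-2\ln\ln z\le\ln(J+1)\le H_J\le1+\ln J\le\ln z .
\]
Therefore $\Rrand\ge H_J\,u/(1+u)\ge H_J-H_J/u\ge\ln z-2\ln\ln z-6$.
\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{t:randup}
If $x\ge1$, then $\Rrand\le\ln z+2\ln(2+\ln z)+11$.
\end{theorem}

\begin{proof}
Put $\tau=L/x=B/\log_2k$ and $\lambda=2+\ln z$. Note that $\tau\le L\le B/2$ and $\lambda\ge2$. Before the first arrival, we pick one of the following policies at random. Each runs Algorithm~\ref{alg:po} with capacity $B$ on one range of sizes and rejects all other packets.
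\begin{itemize}
\item $P_0$ uses MEP priorities on the sizes at most $\tau$.
\item For each integer $s\in(\tau/\lambda,L]$, $P_s$ uses SRPT priorities on the sizes in $[s,\lambda s]$.
\end{itemize}
Let $G(P)$ be the throughput of $P$, and let $F$ be an optimal feasible set.

The policy $P_0$ has level $B/2$, and $\tau(1+\ln k)\le B(1/2+\ln2)$. By Lemma~\ref{l:mep}, the packets of $F$ of size at most $\tau$, if there are any, have total size at most $5G(P_0)$.

The policy $P_s$ has level $b_s=B-\min\{L,\lambda s\}$. Put $\beta_s=B/b_s$. Let $n_s$ be the number of packets of $F$ with size in $[s,\lambda s]$. Apply Lemma~\ref{l:dom} to these packets with $y\equiv1$, $w(p)=\beta_s\ell(p)/s$ and $n=\lfloor B/s\rfloor$. This gives $n_s\le\beta_sG(P_s)/s$.

A packet of size $\ell>\tau$ is counted in $n_s$ for every integer $s\in(\ell/\lambda,\ell]$. There are at least $(1-1/\lambda)\ell$ such integers. Hence
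\begin{equation}\label{e:mix}
\OPT\le5\,G(P_0)+\frac{\lambda}{\lambda-1}\sum_{\tau/\lambda<s\le L}\frac{\beta_s}{s}\,G(P_s).
\end{equation}
Choose each policy with probability proportional to its coefficient in \eqref{e:mix}. The competitive ratio is then at most the sum $W$ of the coefficients.

Since $b_s\ge L$, we have $\beta_s\le1+\min\{1,\lambda s/L\}$. The least index in the sum is at least $\max\{1,\tau/\lambda\}\ge L/(\lambda z)$. Therefore
\[
\sum_{\tau/\lambda<s\le L}\frac{\beta_s}{s}\le1+\ln(\lambda z)+\int_0^L\min\Bigl\{\frac1v,\frac{\lambda}{L}\Bigr\}dv=\ln z+2\ln\lambda+2 .
\]
The right side is at most $4(\lambda-1)$, because $\ln\lambda\le\lambda-1=1+\ln z$. Thus $W\le5+(\ln z+2\ln\lambda+2)+4$.
\end{proof}

We can now combine the bounds.

\begin{proof}[Proof of Theorem~\ref{t:main}]
(a) Let $\mu=\min\{x,\sqrt x,L\}$. If $x\le256$, then $x=O(\mu)$, and Theorem~\ref{t:mep} gives $\Rdet\le1+O(\mu)$. If $x>256$, the same bound follows from Theorem~\ref{t:split} when $x\le L^2$, and from Theorem~\ref{t:srpt} otherwise.

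If $\mu\le8$, then Corollary~\ref{c:randlow} gives $\Rdet\ge\Rrand\ge1+\mu/304$. If $\mu>8$, then Theorem~\ref{t:detlow} gives $\Rdet\ge\mu/4\ge1+\mu/8$. Finally, $\Rdet\le L$ by Theorem~\ref{t:srpt}, and the bound of Theorem~\ref{t:detlow} with $s=1$ tends to $L$ as $k\to\infty$.

(b) For $x\le1$ we have $z=x$, and Theorem~\ref{t:mep} gives the upper bound. For $x\ge1$ we use Theorem~\ref{t:randup}. The lower bounds are those of Corollary~\ref{c:randlow}: the first covers bounded $z$, and the second covers large $z$.
\end{proof}

\section{Conclusion}

For $k,L\ge2$ and $B\ge2L$, we have determined up to constant factors how far the best competitive ratio lies above $1$. When the buffer is much larger than $L\log k$, MEP is nearly optimal on every input, which agrees with the simulations of~\cite{KLNSS}. When the required work is unbounded, SRPT with the full rule attains the best deterministic ratio, exactly $L$. For $1\le x\le L^2$ the best deterministic ratio is of order $\sqrt x$, and randomization reduces the loss to a logarithm.

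We have not determined the leading constants for small $x$, or for deterministic policies in the $\sqrt x$ range. The best ratios for $L\le B<2L$ and for several processors also remain open.

\end{document}
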